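# Weak Training of a Sigmoidal Network is ∃ℝ-Complete and Needs Exponential Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is $\exists\mathbb R$-hard to distinguish pattern sets which the sigmoidal 3-node architecture classifies without error from pattern sets on which it achieves at most the success ratio $1/2+n^{-c}$, where $n$ is the input dimension and $c$ is any constant. Neither accuracy nor weights are restricted, and the result extends to every fixed layered architecture with at least two nodes in the first hidden layer. Without any complexity assumption, we also obtain pattern sets which three nodes classify without error, but on which even networks of polynomial size with $n^{1/2-\epsilon}$ first-layer nodes need weights of exponential length to exceed this ratio.

## 1. Introduction

Training a feedforward network is a search for weights that fit given examples. Hardness results for this search are most informative when they concern small networks, standard activations, and algorithms that are content with a poor fit.

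For three threshold nodes, Blum and Rivest proved that loading is NP-complete [8]. For three sigmoidal nodes, Šíma obtained NP-hardness under a condition on the output node [21]. Hammer obtained it under a prescribed accuracy together with a bound on the output weights [13], and she left open membership in NP, other activations, and deeper architectures. DasGupta and Hammer showed that, with prescribed accuracy, the success ratio is NP-hard to approximate within some constant [10]. For threshold nodes, Khot and Saket reached the gap $1$ versus $1/2+\delta$ by a randomized reduction [17]. Training is known to be $\exists\mathbb R$-hard when the number of nodes is part of the input [2, 6, 14]. Recently Stade proved a PCP theorem for $\exists\mathbb R$ with some constant gap, and deduced that approximate solutions can need superpolynomial length [22]; see also [11].

Here we remove both of Hammer's restrictions, replace NP by $\exists\mathbb R$, and obtain the gap $1$ versus $1/2+n^{-c}$. The constant $1/2$ is optimal. The reduction is deterministic, uses no PCP theorem, and covers deeper architectures and many other activations. The same geometric argument gives an unconditional exponential lower bound on the length of the weights, even for much larger networks.

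## 2. The loading problem

An **architecture** is a sequence of fully connected hidden layers of given sizes; the input dimension $n$ varies. Each hidden node applies $\mathrm{sgd}(x)=1/(1+e^{-x})$ to an affine function of the preceding layer. The output $f$ is an affine function of the last hidden layer. By **width** we always mean the size of the *first* hidden layer. The **3-node architecture** has one hidden layer and width 2.

A **pattern set** is a finite list of pairs $(x,y)\in\mathbb Q^n\times\{-1,1\}$. Rationals are written as fractions in binary. A pattern is classified correctly if $f(x)\ge0\Leftrightarrow y=1$, and the **success ratio** is the fraction of such patterns. An architecture **loads** the set if some real weights achieve ratio 1. A suitable constant output always achieves ratio at least $1/2$.

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. We use four known facts.

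**(F1)** It is $\exists\mathbb R$-complete to decide whether equations of the forms $z_i=1$, $z_i+z_j=z_l$, $z_iz_j=1$ have a solution with all variables in $[1/2,2]$. This problem is called ETR-INV [1].

**(F2)** Let an integer polynomial of degree at most 4 in $\nu\ge2$ variables have coefficients of modulus at most $H$, where $H\ge2\nu+2$. If it is positive on the unit sphere, its minimum there is at least $(2^{4-\nu/2}H4^\nu)^{-\nu8^\nu}$ [15, Theorem 1].

**(F3)** The real exponential field is o-minimal [24]. In an o-minimal structure, the sets of a definable family have a bounded number of connected components [12, Chapter 3].

**(F4)** Sigmoidal networks with at most $M$ nodes have VC dimension polynomial in $n$ and $M$ [16]. If the first layer receives polynomials of degree at most 2 in at most $M$ variables, the node outputs form a Pfaffian chain of order at most $M$ and degree $O(M)$. By Khovanskii's bound [18], the sets $\{f\ge0\}$ and $\{f<0\}$ then have at most $2^{M^{O(1)}}$ components.

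## 3. A geometric view

Let $\mathcal W$ be a linear space of symmetric $N\times N$ matrices, $N\ge2$, with a rational basis $W_1,\dots,W_q$. Let $E\ne0$ be a rational linear functional on $\mathcal W$. Fix $\kappa\ge1$ and put $d=\kappa N$, $n=d+q$. We write $\hat W$ for the block diagonal matrix with $\kappa$ blocks $W$, and $\mathrm{sv}_j$ for the $j$-th largest singular value. For $r\in\mathbb R^d$ and $\theta\in\mathbb R$ define
$$x(r,\theta)=\bigl(r,\ r^t\hat W_1r+\theta E(W_1),\ \dots,\ r^t\hat W_qr+\theta E(W_q)\bigr)\in\mathbb R^n .$$

Patterns will come in **pairs**: $x(r,\tau)$ is positive and $x(r,-\tau)$ is negative, for a small $\tau>0$. A pair is **separated** if its points receive different classes. We will see that a network which separates many pairs reveals a matrix in $\mathcal W$ of almost low rank. Encoding constraints by a subspace and labels by a small shift is familiar from [7, 17]. The comparison of a quadratic form with a square goes back to the consistency test of [3].

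Consider a network of width $K\le d$. At $x(r,\theta)$, each first-layer node receives $r^t\hat Wr+\theta E(W)$ plus an affine function of $r$, for some $W\in\mathcal W$. If $E(W)=0$ for all nodes, no pair is separated. Otherwise an invertible linear transformation turns these $K$ functions into
$$p_0(r)+\theta,\quad p_1(r),\ \dots,\ p_{K-1}(r).\tag{1}$$
The quadratic part of $p_i$ belongs to a matrix $W^{(i)}\in\mathcal W$, with $E(W^{(0)})=1$ and $E(W^{(i)})=0$ for $i\ge1$. The output depends only on the values (1).

Let $\rho$ be the maximal rank of $\nabla p_1(r),\dots,\nabla p_{K-1}(r)$ over all $r$. Renumber so that the first $\rho$ gradients are independent somewhere, and put
$$\Psi=\nabla p_1\wedge\dots\wedge\nabla p_\rho,\qquad\Phi=\nabla p_0\wedge\Psi ,$$
with $\Psi=1$ if $\rho=0$. These are vectors of polynomials in $r$ of degree at most $K$, and $\Psi\ne0$. For polynomials and vectors of polynomials, $\|\cdot\|$ is the largest modulus of a coefficient. The Euclidean norm is $|\cdot|$.

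We need a simple estimate. If $g$ has $J$ variables and degree at most $\Delta<T$, then
$$|g|\ge\frac{\|g\|}{((\Delta+1)(T+2)^\Delta)^J}\quad\text{on at least a fraction }(1-\Delta/T)^J\text{ of }\{2,\dots,T+1\}^J.\tag{2}$$
For $J=1$, interpolation at $\Delta+1$ exceptional points would make every coefficient smaller than $\|g\|$ in modulus, because the Lagrange basis polynomials have coefficients of modulus at most $(T+2)^\Delta$. For general $J$, substitute one variable at a time.

The first lemma is a quantitative variant of a theorem of Brešar and Šemrl on locally linearly dependent operators [9].

**Lemma 1** *There is $W\in\mathcal W$ with $E(W)=1$ and $\mathrm{sv}_K(\hat W)\le2^{d^{O(1)}}\|\Phi\|/\|\Psi\|$. If the first-layer weights are rationals of length at most $\ell$, then $W$ is rational, and its length is at most $\ell$ times a polynomial in the length of $W_1,\dots,W_q,E$.*

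**Proof:** Apply (2) with $\Delta=K$ and $T=K+1$. For a suitable $Q=2^{d^{O(1)}}$ we obtain $r\in\{2,\dots,K+2\}^d$ such that, for all unit vectors $\xi$,
$$|\Psi(r)|\ge\|\Psi\|/Q,\qquad|\partial_\xi\Psi(r)|\le Q\|\Psi\|,\qquad|\Phi(r)|,\ |\partial_\xi\Phi(r)|\le Q\|\Phi\|.$$
Let $U$ be the span of $\nabla p_1(r),\dots,\nabla p_\rho(r)$. Every vector $y$ satisfies $|y\wedge\Psi(r)|=\mathrm{dist}(y,U)\,|\Psi(r)|$.

Choose constants $\lambda_i$ such that $p=p_0-\sum_{i=1}^\rho\lambda_ip_i$ has $\nabla p(r)\perp U$. Put $W=W^{(0)}-\sum\lambda_iW^{(i)}$, so that $E(W)=1$. The identity $\Phi=\nabla p\wedge\Psi$ gives $|\nabla p(r)|\le Q^2\|\Phi\|/\|\Psi\|$. Its derivative is
$$\partial_\xi\Phi=2\hat W\xi\wedge\Psi+\nabla p\wedge\partial_\xi\Psi .$$
Evaluation at $r$ yields $\mathrm{dist}(\hat W\xi,U)\le Q^4\|\Phi\|/\|\Psi\|$ for all unit $\xi$. Since $\dim U<K$, this bounds $\mathrm{sv}_K(\hat W)$.

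The $\lambda_i$ solve the normal equations at the integer point $r$. Clearing denominators and applying Cramer's rule gives the bound on the length. □

The second lemma is a standard count in the manner of Vitushkin, cf. [25].

**Lemma 2** *Let $S\subseteq\mathbb R^K$, and let $A\cap S$ and $A\setminus S$ have at most $C_0$ components each, for every affine subspace $A$. Divide a cube into $T^K$ equal closed cubes, called cells. At most $C_1T^{K-1}$ cells meet both $S$ and its complement, where $C_1=2\cdot8^KC_0$.*

**Proof:** In each such cell choose a face $F$ of minimal dimension $j\ge1$ which meets both sets. There are at most $2^K(T+1)^{K-1}$ possible affine hulls $A$ of $F$, and $F$ lies in at most $2^K$ cells. It suffices to show that each $A$ belongs to at most $4C_0$ chosen faces.

If $j=1$, then $F$ contains one of the fewer than $2C_0$ boundary points of $A\cap S$ in the line $A$. Each of these lies in at most two edges in $A$.

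If $j\ge2$, each facet of $F$ lies in only one of the two sets. Adjacent facets intersect, so this is the same set for all facets. The other set therefore has a component in $A$ contained in the relative interior of $F$. This happens for at most $2C_0$ faces. □

Now let $\delta,\vartheta\in\,]0,1[$ be rational, and let $\mathcal N$ be a class of networks of width $K\le d$. A pattern set is a **test** for $\mathcal N$ if it has two properties:

- **(a)** If $\mathcal W$ contains a matrix $ww^t$ with $E(ww^t)>0$, then every architecture of width at least $\kappa+1$ loads the set.
- **(b)** If a network in $\mathcal N$ has success ratio above $1/2+\delta$, then it has the form (1), and the matrix of Lemma 1 satisfies $\mathrm{sv}_K(\hat W)\le\vartheta$.

Below, "polynomial" refers to $1/\delta$ and the length of $W_1,\dots,W_q,E,\delta,\vartheta$.

**Proposition 3** *(i) For the networks of a fixed architecture, a test can be computed in polynomial time. (ii) For the class of all networks of width $K$ with at most $M$ nodes, there is a test whose length is polynomial, also in $M$.*

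**Proof:** The parameters are integers $T,Y,Z$ and a family of tuples $b=(b_0,\dots,b_K)$ of vectors in $\{1,\dots,Y\}^d$. They are chosen at the end, subject to $Z\ge(2Y)^{d^C}/\vartheta$ for a sufficiently large absolute constant $C$.

**Patterns:** Put
$$\omega=\frac1{2KZ^2},\qquad\tau=\frac{\omega}{10TZ^3},\qquad r_b(s)=b_0+\sum_{j=1}^Ks_jb_j .$$
Divide $[0,\omega]^K$ into $T^K$ cells. For every tuple $b$ and every cell centre $s$, take the pair $x(r_b(s),\pm\tau)$.

**Property (a):** Split $r$ into blocks $r_1,\dots,r_\kappa\in\mathbb R^N$. Both $u_i=w^tr_i$ and $v=\sum_iu_i^2+\theta E(ww^t)$ are linear functions of $x(r,\theta)$, the latter because $ww^t\in\mathcal W$. Write $\mathrm{sgd}(1+y)=c_0+c_1y+c_2y^2+o(y^2)$, where $c_1c_2\ne0$. As $\lambda\to0$,
$$\frac{\mathrm{sgd}\bigl(1+\lambda^3v+\lambda^2\frac{c_1}{c_2}\sum_iu_i\bigr)-c_0}{c_1\lambda^3}-\sum_{i=1}^\kappa\frac{\mathrm{sgd}(1+\lambda u_i)-c_0}{c_2\lambda^2}\ \longrightarrow\ v-\sum_iu_i^2=\theta E(ww^t).$$
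For small $\lambda$, this network with $\kappa+1$ hidden nodes has the correct strict sign on every pattern. Further layers pass the sign on through $y\mapsto(\mathrm{sgd}(1+\lambda'y)-c_0)/c_1$ with small $\lambda'>0$. Unused nodes get outgoing weights 0.

**Property (b):** If $Z\|\Phi\|<\|\Psi\|$, Lemma 1 gives $\mathrm{sv}_K(\hat W)\le\vartheta$. It remains to bound the success ratio of all other networks. Those not of the form (1) have ratio $1/2$. So assume $\|\Psi\|\le Z\|\Phi\|$, and in particular $\Phi\ne0$.

Let $G_b(s)$ be the square matrix with entries $\partial p_i(r_b(s))/\partial s_j$ for $0\le i\le\rho$ and $1\le j\le\rho+1$. By the Cauchy–Binet formula its determinant is
$$D_b(s)=\langle\Phi(r_b(s)),\,b_1\wedge\dots\wedge b_{\rho+1}\rangle .$$
The cofactors of its row $i=0$ have the same form with $\Psi$ in place of $\Phi$. Estimating monomial by monomial on $[0,1]^K$, we find that $|\nabla D_b|\le Z\|\Phi\|$ and that these cofactors have modulus at most $Z\|\Psi\|$.

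Call $b$ **good** if $|D_b(0)|\ge\|\Phi\|/Z$. For good $b$ we have $|D_b|\ge\|\Phi\|/(2Z)$ throughout $[0,\omega]^K$. Hence $G_b(s)\,\xi(s)=(1,0,\dots,0)^t$ defines a smooth vector field $\xi$ on this cube, with the coordinates beyond $\rho+1$ set to 0. By Cramer's rule, all its coordinates have modulus at most $2Z^3$.

Along the flow of $\xi$, the function $p_0$ increases at rate 1, while $p_1,\dots,p_\rho$ are constant. The gradients of $p_1,\dots,p_\rho$ are independent there. By the maximality of $\rho$ they span the gradients of $p_{\rho+1},\dots,p_{K-1}$, so these functions are constant too.

Start at a cell centre $s$ and follow the flow for time $2\tau$. Since $4\tau Z^3<\omega/(2T)$, we stay in the cell and reach a point $s'$. By (1),
$$f(x(r_b(s'),-\tau))=f(x(r_b(s),\tau)).$$
Thus, if the pair at $s$ is separated, its cell meets both
$$S_b=\{s\in\mathbb R^K\mid f(x(r_b(s),-\tau))\ge0\}$$
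and the complement of $S_b$.

Let $\beta$ be the fraction of tuples that are not good, and let $C_1$ be a constant for which Lemma 2 applies to all $S_b$. A pair that is not separated contains exactly one correctly classified pattern. The success ratio is therefore at most
$$\tfrac12+\tfrac12(\beta+C_1/T).\tag{3}$$

To control $\beta$, regard $D_b(0)$ as a polynomial in the $J=d(K+1)$ entries of $b$. Its degree is at most $2K$. Its norm is exactly $\|\Phi\|$, because different minors of $(b_1,\dots,b_{\rho+1})$ share no monomial and do not involve $b_0$.

**Parameters for (i):** The set $S_b$ is described by $K$ quadratic polynomials in $K$ variables and the weights of the later layers. These sets belong to one definable family, independent of $n$. By (F3), $C_1$ is a constant.

We use a Kronecker-type substitution. Put $\Lambda=2KJ^{2K}+1$ and $e_i=\sum_{j=0}^{2K}(i\Lambda)^j$ for $1\le i\le J$. Written in base $\Lambda$, a sum of at most $2K$ of the $e_i$ has the power sums of the indices as its digits. It therefore determines the multiset of indices. So substituting $t^{e_1},\dots,t^{e_J}$ for the entries of $b$ turns $D_b(0)$ into a polynomial in $t$ of norm $\|\Phi\|$ and degree at most $\Delta=2Ke_J$.

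Let $T=\lceil(\Delta+C_1)/\delta\rceil$ and take the tuples for $t=2,\dots,T+1$. Put $Y=(T+1)^\Delta$, and require also $Z\ge(\Delta+1)(T+2)^\Delta$. By (2), $\beta\le\Delta/T$, so (3) is at most $1/2+\delta/2$. There are $2T^{K+1}$ patterns, and $Z$ can be chosen of polynomial length.

Incidentally, no input occurs twice. The maximal minors of $(b_1,\dots,b_K)$ are nonzero polynomials in $t$ with coefficients $0,\pm1$, so they do not vanish for $t\ge2$. Moreover, rounding $r_b(s)$ gives $b_0$, and $E\ne0$.

**Parameters for (ii):** By (F4) we may take $C_1=2^{M^{O(1)}}$. Let $T=\lceil(2KJ+C_1)/\delta\rceil$ and $Y=T+1$, and take all tuples with entries in $\{2,\dots,T+1\}$. Require also $Z\ge((2K+1)(T+2)^{2K})^J$. By (2), $\beta\le2KJ/T$, so (3) is again at most $1/2+\delta/2$.

This list is exponentially long, but each pattern has polynomial length. By (F4) and the uniform convergence theorem [23], some sample of polynomial size reproduces the success ratio of every network in the class within $\delta/2$. Such a sample is a test. □

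## 4. Main theorems

**Theorem 4** *Fix $c\in\mathbb N$, an architecture $\mathcal A$ of width $k\ge2$, and an architecture $\mathcal B$ of width at most $2k-2$, for example $\mathcal B=\mathcal A$. Under deterministic polynomial-time reductions it is $\exists\mathbb R$-hard to distinguish pattern sets which $\mathcal A$ loads from pattern sets on which every network of architecture $\mathcal B$ has success ratio at most $1/2+n^{-c}$.*

**Proof:** Homogenize the equations of an ETR-INV instance to the quadratic forms
$$z_0(z_i-z_0),\qquad z_0(z_i+z_j-z_l),\qquad z_iz_j-z_0^2 .$$
For each original variable add a variable $z_i'$ and the form $z_i'^2-(2z_i-z_0)(2z_0-z_i)$. Denote all these forms by $Q_j(z)$, where $z\in\mathbb R^\nu$. A common zero with $z_0=0$ vanishes entirely. For $z_0=1$ the added forms express $z_i\in[1/2,2]$. So the instance is solvable exactly if the $Q_j$ have a nonzero common zero.

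As in [20], we combine a separation bound with repeated squaring. Let $\eta_i=4^{-2^i}$. By (F2), applied to $\sum_jQ_j^2$, we can compute a polynomially bounded $L\ge2$ such that for an unsolvable instance
$$\max_j|Q_j(z)|\ge2\eta_L|z|^2\quad\text{for all }z.\tag{4}$$

**Reduction:** In the variables $w=(z,h_0,\dots,h_L)$ consider the forms
$$Q_j(z),\qquad16h_0h_1-h_0^2,\qquad h_0h_{i+1}-h_i^2\ \ (1\le i<L),\qquad|z|^2+h_L^2-h_0^2 .\tag{5}$$
Write each as $w^tAw$ with symmetric $A$. Let $\mathcal W$ consist of the symmetric $W$ with $\mathrm{tr}(AW)=0$ for all these $A$. Let $E(W)$ be the diagonal entry belonging to $h_L$. Then $E\ne0$, as shown by the matrix with entries 1 at $(h_0,h_0)$ and $(h_L,h_L)$, entries $1/16$ at $(h_0,h_1)$ and $(h_1,h_0)$, and zeros elsewhere.

Let the integer $H\ge1$ bound the sum of the moduli of the entries of each $A$. Output the test of Proposition 3(i) for $\mathcal B$, with $\kappa=k-1$, $\delta=n^{-c}$, and $\vartheta=1/(200H)$.

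**Solvable instances:** Take $h_0=1$, $h_i=\eta_i$ for $i\ge1$, and a common zero $z$ scaled to $|z|^2=1-\eta_L^2$. Then $ww^t\in\mathcal W$ and $E(ww^t)=\eta_L^2>0$. By (a), $\mathcal A$ loads the pattern set.

**Unsolvable instances:** Suppose that a network of architecture $\mathcal B$ exceeds the ratio $1/2+\delta$. Its width $K$ is at most $2\kappa$. So (b) gives $W\in\mathcal W$ with $E(W)=1$ and
$$\mathrm{sv}_2(W)=\mathrm{sv}_{2\kappa}(\hat W)\le\mathrm{sv}_K(\hat W)\le\vartheta .$$
Hence $W$ differs from some matrix $\pm ww^t$ by at most $\vartheta$ in each entry. At this $w$, all forms (5) have modulus at most $1/200$, and $h_L^2\ge199/200$. The last form then gives $h_0^2\ge99/100$.

Put $\zeta=1/(200h_0^2)\le1/100$ and divide $w$ by $h_0$. Now $h_0=1$, all forms (5) have modulus at most $\zeta$, and
$$h_L^2\ge199\,\zeta .\tag{6}$$
We claim that $|h_i|\le\eta_i+2\zeta$ for $i\ge1$. This is clear for $i=1$, and inductively
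$$|h_{i+1}|\le(\eta_i+2\zeta)^2+\zeta=\eta_{i+1}+\zeta(1+4\eta_i+4\zeta)\le\eta_{i+1}+2\zeta .$$
Consequently $|z|^2\ge1-\zeta-h_L^2\ge1/2$, and (4) yields $\zeta\ge\eta_L$. But then $h_L^2\le9\zeta^2$, which contradicts (6). □

**Corollary 5** *Fix a rational $\alpha\in\,]1/2,1]$ and an architecture with one hidden layer of at least two nodes, such as the 3-node architecture. Deciding whether success ratio at least $\alpha$ can be achieved is $\exists\mathbb R$-complete.*

**Proof:** For hardness, use the reduction above with $\delta<\alpha-1/2$. For membership, scale the inputs to integers. As in [4], replace each first-layer weight or bias $a_i$ by the positive variable $A_i=e^{-a_i}$. A hidden node then has output $y$ exactly if $y(1+A_0\prod_iA_i^{x_i})=1$. With auxiliary variables for inverses and repeated squares, this is a polynomial system of polynomial size. Variables with values 0 and 1 count the correctly classified patterns. □

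The next theorem needs no complexity assumption and allows much larger networks.

**Theorem 6** *For all $K,L,M\ge2$ there is a pattern set of dimension $n=O(K^2L^2)$ and of length polynomial in $K,L,M$ with the following properties. The 3-node architecture loads it. Every network with width at most $K$, at most $M$ nodes, rational first-layer weights, and success ratio above $1/2+1/M$ has a first-layer weight of length at least $2^L/(KL)^{O(1)}$.*

The depth is arbitrary, and the later layers may have any real weights. If $K$ and $M$ are suitable powers of $L$, the theorem covers width $n^{1/2-\epsilon}$ and $n^c$ nodes for any fixed $\epsilon,c>0$, and it forces weights of length $2^{n^{\Omega(1)}}$.

**Proof:** We encode repeated squaring so that it survives a bounded number of errors at each step. The encoding uses Löwner's matrices of divided differences [19], and the passage between steps resembles the folding of codewords in [5].

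**Construction:** Let $I=\{a,-a,a^2\mid a=1,\dots,2K+1\}$, and again $\eta_i=4^{-2^i}$. Define a vector $w$ of dimension $N=O(KL)$ by
$$w_{(j)}=\eta_L^j,\qquad w_{(j,i,a)}=\frac{\eta_L^j}{\eta_i-a}\qquad(j\in\{0,1\},\ 0\le i\le L,\ a\in I).$$
For a symmetric matrix $W$ with these indices, write $\mu_j=W_{(0),(j)}$ and $g_{ji}(a)=W_{(0),(j,i,a)}$. Let $E(W)=\mu_1$, and define $\mathcal W$ by
$$\begin{aligned}(a-a')\,W_{(0,i,a),(j,i,a')}&=g_{ji}(a)-g_{ji}(a'),&&(7)\\(\tfrac14-a)\,g_{j0}(a)&=\mu_j,&&(8)\\2a\,g_{j,i+1}(a^2)&=g_{ji}(a)-g_{ji}(-a)\quad(1\le a\le2K+1,\ i<L),&&(9)\\g_{1L}(a)&=\mu_0+a\,g_{0L}(a).&&(10)\end{aligned}$$
These equations have small rational coefficients, so $\mathcal W$ has a basis of length $(KL)^{O(1)}$. By partial fractions, $ww^t$ satisfies them, and $E(ww^t)=\eta_L>0$.

Consider the Cauchy matrices $(1/(a-a'))$ whose rows and columns are indexed by two disjoint $(K+1)$-subsets of $I$. They are invertible. By Cramer's rule, their inverses have operator norm at most some integer $\Gamma=2^{K^{O(1)}}$. Put
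$$R=(K+2)\Gamma,\qquad\vartheta=\frac1{2((2K+1)^2+1)^2R^L}.$$
Take the test of Proposition 3(ii) with $\kappa=1$, $\delta=1/M$, and node bound $M+K$. Smaller widths are padded to $K$. By (a), the 3-node architecture loads this set.

**Lower bound:** A network with ratio above $1/2+1/M$ yields $W\in\mathcal W$ with $\mu_1=1$ and $\mathrm{sv}_K(W)\le\vartheta$. Define the deviations
$$\varepsilon_{ji}(a)=g_{ji}(a)-\frac{\mu_j}{\eta_i-a}.$$
We claim that, for each $j$ and $i$, the bound $|\varepsilon_{ji}(a)|\le R^i\vartheta$ holds for all but at most $K$ elements $a\in I$.

For $i=0$ all deviations vanish by (8). Assume the claim for $i$. The deviations also satisfy (9). Hence $|\varepsilon_{j,i+1}|\le R^i\vartheta$ on a set $I_1$ of $K+1$ squares. Suppose that $|\varepsilon_{j,i+1}|>R^{i+1}\vartheta$ on a set $I_2\subseteq I$ of size $K+1$. The two sets are disjoint. Consider
$$X=\left(\frac{\varepsilon_{j,i+1}(a)-\varepsilon_{j,i+1}(a')}{a-a'}\right)_{a\in I_1,\ a'\in I_2}.$$
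By (7), $X$ is a submatrix of $W$ minus a matrix of rank at most 1. Therefore $\mathrm{sv}_{K+1}(X)\le\vartheta$. On the other hand, the terms with $\varepsilon_{j,i+1}(a')$ form a Cauchy matrix times a diagonal matrix. The remaining terms form a matrix of operator norm at most $(K+1)R^i\vartheta$. Thus
$$\mathrm{sv}_{K+1}(X)>R^{i+1}\vartheta/\Gamma-(K+1)R^i\vartheta=R^i\vartheta\ge\vartheta .$$
This contradiction proves the claim.

Since $|I|>2K$, some $a$ satisfies the bound at $i=L$ for both values of $j$. Equation (10) gives
$$|1-\eta_L\mu_0|=|\eta_L-a|\cdot|a\,\varepsilon_{0L}(a)-\varepsilon_{1L}(a)|\le(|a|+1)^2R^L\vartheta\le\tfrac12 .$$
So the entry $\mu_0$ of $W$ has modulus at least $4^{2^L}/2$, and hence length at least $2^L$. The length bound of Lemma 1 completes the proof. □

**Corollary 7** *Theorem 4 holds for every activation $\sigma:\mathbb R\to\mathbb R$ which is definable in an o-minimal expansion of the real field and is not piecewise affine. Examples are $\tanh x$, $e^{-x^2}$, and $\log(1+e^x)$.*

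**Proof:** Property (b) in Proposition 3(i) uses only o-minimality. For (a), note that $\sigma$ is $C^2$ outside a finite set [12, Chapter 7]. As $\sigma$ is not piecewise affine, $\sigma'\sigma''\ne0$ at some point outside this set. Expand there instead of at 1. □

## 5. Discussion

Unless $\mathrm{NP}=\exists\mathbb R$, the unrestricted loading problem for three sigmoidal nodes is not in NP, and neither is the task of deciding whether 51% of the patterns can be classified correctly. By Theorem 6, an algorithm which writes out its weights as binary fractions cannot always reach this ratio in polynomial time on loadable data, even if it uses a much larger network and even if $\mathrm P=\mathrm{NP}$.

Either of the two restrictions in [13] can be added to the loadable case of Theorem 4 by scaling the output. Both together cannot be added unless $\mathrm{NP}=\exists\mathbb R$. To see this, let three nodes load a set with accuracy $\epsilon$ and output weights bounded by $B$. For one hidden node, the mean outputs on the two classes differ by more than $\epsilon/B$. This output is an average of indicators of halfspaces, so the same holds for some halfspace. For $\delta\le\epsilon/(4B)$, this halfspace, its complement, or a constant has success ratio above $1/2+\delta$. The existence of such a classifier is an NP property.

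The bound $2k-2$ is the limit of our reduction. If the forms $Q_j$ have a suitable complex zero, then $\mathcal W$ contains a matrix $\mathrm{Re}(ww^t)$ of rank at most 2 with $E>0$, and $2k-1$ hidden nodes load the pattern set. We do not know whether $\exists\mathbb R$-hardness persists when $\mathcal B$ has arbitrary fixed width. Our patterns also have polynomially many digits, and the corresponding questions for binary inputs remain open.
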